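\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}{\mathbf}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\asto}{\xrightarrow[N\to\infty]{\textup{a.s.}}}

\title{Worst-case GMRES, spectral disks, and the Crouzeix ratio\\ for large Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
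We consider GMRES for $(\vec I+\sigma\vec G_N)\vec x=\vec b$, where $\vec G_N$ is an $N\times N$ complex Ginibre matrix, $0<\sigma<1$, and $\vec b$ may depend on $\vec G_N$. For each fixed step $k$, the worst-case and ideal GMRES residuals converge almost surely, as $N\to\infty$, to the same number, the value of an explicit semidefinite program. For fixed $\sigma$ this limit is asymptotic to $\sqrt{\ee k}\,\sigma^k$ as $k\to\infty$, and we also give an asymptotic formula that is uniform in $\sigma$. In addition, we find the limiting optimal spectral constant of every disk of radius $r>1$ about the origin. As a consequence the Crouzeix ratio of $\vec G_N$ converges almost surely to $\sqrt2$, which answers a question of Chen, Greenbaum, and Trogdon.
\end{abstract}

\noindent\textbf{Key words.} worst-case GMRES, Ginibre matrices, spectral sets, numerical range, circular operator

\smallskip
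\noindent\textbf{AMS subject classifications.} 65F10, 15A60, 60B20, 46L54

\section{Introduction}

The GMRES algorithm \cite{SS} is a standard iterative method for a non-Hermitian system $\vec A\vec x=\vec b$. With a zero initial guess, its residual after $k$ steps satisfies
\[
\|\vec r^{(k)}\|=\min_{\deg p\le k,\ p(0)=1}\|p(\vec A)\vec b\|.
\]
Two quantities describe how large this can be when nothing is known about $\vec b$:
\[
\Psi_k(\vec A):=\max_{\|\vec b\|=1}\ \min_{\substack{\deg p\le k\\p(0)=1}}\|p(\vec A)\vec b\|,
\qquad
\Phi_k(\vec A):=\min_{\substack{\deg p\le k\\p(0)=1}}\|p(\vec A)\|.
\]
They are called the \emph{worst-case} and \emph{ideal} GMRES residuals \cite{GT,FLT}. The first is the best possible bound on $\|\vec r^{(k)}\|/\|\vec b\|$. The second is easier to estimate, and $\Psi_k\le\Phi_k$, but for non-normal matrices the inequality can be strict \cite{FJKM} and the ratio arbitrarily small \cite{Toh}.

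Estimates for $\Phi_k$ usually pass through a set in the plane. For a compact set $\Omega$, put $\|p\|_\Omega:=\max_{z\in\Omega}|p(z)|$ and
\[
C(\Omega,\vec A):=\sup\{\|p(\vec A)\| : p\text{ a polynomial},\ \|p\|_\Omega\le1\}.
\]
We call this the spectral constant of $\Omega$; it can only decrease when $\Omega$ is enlarged. If $\Omega$ is convex and has the spectrum of $\vec A$ in its interior, the supremum is unchanged when $p$ ranges over all functions continuous on $\Omega$ and analytic inside. For the numerical range $W(\vec A):=\{\vec v^*\vec A\vec v:\|\vec v\|=1\}$, the number $C(W(\vec A),\vec A)$ is the \emph{Crouzeix ratio}. Crouzeix's conjecture \cite{Cr} that it never exceeds $2$ was proved in 2026 by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}.

Chen, Greenbaum, and Trogdon \cite{CGT} studied these questions for $\vec A=\vec I+\sigma\vec G_N$, with $\vec G_N$ a complex Ginibre matrix and $N\to\infty$. They found the limiting residual when $\vec b$ is independent of $\vec G_N$. For a general $\vec b$ they gave two upper bounds, the better of which for large $k$ has order $k^{3/2}\sigma^k$. They also proved that the Crouzeix ratio of $\vec G_N$ is asymptotically at most $2$. On the basis of experiments, they asked whether $2$ can be replaced by $\sqrt2$ \cite[Appendix A]{CGT}. The general Crouzeix inequality now contains their bound $2$, but does not decide this question.

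In this paper the upper bounds are replaced by limits. We determine the $N\to\infty$ limit of $\Psi_k$ and $\Phi_k$ for each fixed $k$, together with its sharp asymptotics in $k$. We also determine the limiting spectral constants of the disks of radius $r>1$ about the origin and of the numerical range.

Our starting point is the theorem of Haagerup and Thorbj{\o}rnsen \cite{HT}, which replaces $\vec G_N$ by Voiculescu's circular operator. The norms of the powers of this operator are known \cite{Lar,HT}, as are the norms of its resolvent \cite{HKS}; see \cite{KS} for related inequalities. The formula for powers already gives an upper bound of order $\sqrt k\,\sigma^k$ for GMRES, and we do not claim that bound as new. What has to be added is control over all polynomials at once. For lower bounds we obtain it from explicit test operators, and for upper bounds from an explicit change of norm.

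\section{Preliminaries}

This section introduces the limiting operator and the two tools used to study it.

\subsection{Notation}

The closed disk with center $0$ and radius $r$ is $\D(0,r)$. Inner products are linear in the first argument, and $\preceq$ is the positive semidefinite order. A polynomial $q(z)=\sum_n a_nz^n$ is identified with its coefficient vector $\vec a$. For $k\ge1$ we write
\[
\lambda_k:=\Big(\frac{(k+1)^{k+1}}{k^k}\Big)^{1/2}=\big(1+O(1/k)\big)\sqrt{\ee k}.
\]
The complex Ginibre matrix $\vec G_N$ is $N\times N$, with independent standard complex Gaussian entries divided by $\sqrt N$. All the $\vec G_N$ are defined on one probability space.

\subsection{The circular operator}

Let $\mathcal F$ be the Hilbert space with orthonormal basis $\bdel_\alpha$, where $\alpha$ runs over the finite words in the letters $1,2$, including the empty word. The maps $\vec L_i\bdel_\alpha:=\bdel_{i\alpha}$, $i=1,2$, are isometries with orthogonal ranges. The circular operator is
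\[
\vec c:=\vec L_1+\vec L_2^*.
\]
Let $\mathcal A$ be the unital $C^*$-algebra it generates, and let $\tau(h):=\langle h\bdel_\emptyset,\bdel_\emptyset\rangle$. We use the following standard facts \cite{VDN}. The operators $(\vec c+\vec c^*)/\sqrt2$ and $(\vec c-\vec c^*)/(\ii\sqrt2)$ form a free semicircular system, and each has spectrum $[-2,2]$. The state $\tau$ is a faithful trace on $\mathcal A$, and $\mathcal A\bdel_\emptyset$ is dense in $\mathcal F$.

Conjugation by the unitary that multiplies $\bdel_\alpha$ by $\ee^{\ii\theta(n_1-n_2)}$, where $n_i$ counts the letters $i$ in $\alpha$, takes $\vec c$ to $\ee^{\ii\theta}\vec c$. We refer to this as rotation invariance. Since $\vec L_2^*\vec L_1=0$,
\begin{equation}\label{eq:powers}
\vec c^n=\sum_{i+j=n}\vec L_1^i(\vec L_2^*)^j .
\end{equation}
In particular $\|\vec c^n\|\le n+1$, and the vectors $\vec c^n\bdel_\emptyset$, $n\ge0$, are orthonormal. Throughout, we use the orthogonal projections
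\begin{equation}\label{eq:PQ}
\vec P:=\vec L_2\vec L_2^*,\qquad \vec Q:=\vec I-\vec P,
\qquad\text{which satisfy}\qquad \vec P\vec L_1=0,\quad \vec L_2^*\vec Q=0 .
\end{equation}

Call operators $\vec E,\vec F$ on a Hilbert space a \emph{test pair} if $\vec E^*\vec E+\vec F^*\vec F\preceq\vec I$. In imitation of \eqref{eq:powers}, define
\[
q[\vec E,\vec F]:=\sum_n a_n\sum_{i+j=n}(\vec F^*)^i\vec E^j .
\]
The next lemma is a case of Popescu's von Neumann inequality for row contractions \cite{Pop}. His short argument is recalled in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:test}
For every test pair and every polynomial $q$, we have $\|q[\vec E,\vec F]\|\le\|q(\vec c)\|$.
\end{lemma}

Taking $\vec E$ to be a scalar of modulus at most one and $\vec F=0$ gives
\begin{equation}\label{eq:disk}
\|q\|_{\D(0,1)}\le\|q(\vec c)\|.
\end{equation}

\subsection{Convergence of Ginibre matrices}

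The matrices $(\vec G_N+\vec G_N^*)/\sqrt2$ and $(\vec G_N-\vec G_N^*)/(\ii\sqrt2)$ are independent GUE matrices. Hence \cite[Theorem A and equation (1.2)]{HT} give the following.

\begin{proposition}\label{prop:strong}
With probability one, for every polynomial $h$ in two noncommuting variables,
\[
\|h(\vec G_N,\vec G_N^*)\|\to\|h(\vec c,\vec c^*)\|
\qquad\text{and}\qquad
\tfrac1N\tr h(\vec G_N,\vec G_N^*)\to\tau\big(h(\vec c,\vec c^*)\big).
\]
\end{proposition}

From now on we fix a realization for which these limits hold. The proofs of the four theorems below use no other property of $\vec G_N$.

\section{GMRES on random systems with arbitrary right hand sides}
\label{sec:results}

Let $\sigma\in(0,1)$ and $\vec A_N:=\vec I+\sigma\vec G_N$. If $\vec b$ is independent of $\vec G_N$, then by \cite[Theorem 3.1]{CGT} the relative residual at step $k$ converges in probability to
\begin{equation}\label{eq:indep}
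\Big(\sum_{i=0}^k\sigma^{-2i}\Big)^{-1/2}.
\end{equation}
For arbitrary $\vec b$, \cite[Theorem 3.4]{CGT} states that, almost surely,
\begin{equation}\label{eq:old}
\limsup_{N\to\infty}\Psi_k(\vec A_N)\le
\min\Big\{\min_{\eta>1}\eta\,\mathfrak e(\eta)^{-1/2}(\sigma\eta)^k,\ \ 2(\sqrt2\sigma)^k\Big\}.
\end{equation}
Here $\mathfrak e(\eta)=\|(\eta\vec I-\vec c)^{-1}\|^{-2}$ is an explicit increasing function, and $\mathfrak e(\eta)\sim\frac{32}{27}(\eta-1)^3$ as $\eta\downarrow1$ \cite{HKS}. For large $k$ the best choice is $\eta\approx1+3/(2k)$, and the right side of \eqref{eq:old} is asymptotic to $\frac12(\ee k)^{3/2}\sigma^k$.

In Section~\ref{sec:limit} we identify the left side of \eqref{eq:old}. Consider real vectors $\vec u_0,\dots,\vec u_k$ and $\vec v_0,\dots,\vec v_k$ subject to
\begin{equation}\label{eq:constraints}
\|\vec u_0\|^2+\|\vec v_0\|^2\le1,
\qquad
\big[\vec u_i\cdot\vec u_j+\vec v_i\cdot\vec v_j\big]_{i,j=1}^{k}\preceq\big[\vec u_i\cdot\vec u_j\big]_{i,j=0}^{k-1}.
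\end{equation}
Let $\psi_k(\sigma)$ be the largest $\psi$ for which such vectors can be found with
\begin{equation}\label{eq:moments}
2\sum_{i+j=n}\vec u_i\cdot\vec v_j=\psi\,\sigma^{-n},\qquad n=0,1,\dots,k.
\end{equation}
This is a semidefinite program for a Gram matrix of order $2k+2$.

\begin{theorem}\label{thm:limit}
Let $\vec G_N$ be a complex Ginibre matrix, and fix $\sigma\in(0,1)$ and $k\ge1$. Then
\[
\Psi_k(\vec A_N)\asto\psi_k(\sigma)
\qquad\text{and}\qquad
\Phi_k(\vec A_N)\asto\psi_k(\sigma).
\]
For $k=1$, the limit is $2\sigma\sqrt{1-\sigma^2}$ if $\sigma^2\le\frac12$, and $1$ otherwise.
\end{theorem}

Section~\ref{sec:disks} concerns spectral constants. Define the continuous function
\[
K(r):=\begin{cases}
r/\sqrt{r^2-1}, & 1<r\le\sqrt2,\\
2/r, & \sqrt2\le r\le2,\\
1, & r\ge2.
\end{cases}
\]

\begin{theorem}\label{thm:disks}
Let $\vec G_N$ be a complex Ginibre matrix and fix $r>1$. Then
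\[
C(\D(0,r),\vec G_N)\asto K(r).
\]
\end{theorem}

The numerical range of $\vec G_N$ approaches $\D(0,\sqrt2)$ \cite{CGLZ}, and $K(\sqrt2)=\sqrt2$. This leads to the answer to the question in \cite[Appendix A]{CGT}.

\begin{theorem}\label{thm:crouzeix}
Let $\vec G_N$ be a complex Ginibre matrix. Then
\[
C(W(\vec G_N),\vec G_N)\asto\sqrt2 .
\]
\end{theorem}

Theorem~\ref{thm:disks} gives a GMRES bound in which $k$ is not fixed. For fixed $r>1$ and $\epsilon>0$, almost surely for all large $N$,
\[
\|\vec r^{(k)}\|\le(K(r)+\epsilon)(\sigma r)^k\|\vec b\|\qquad\text{for every $k$ and every $\vec b$}.
\]
For a given $k$, the choice $r^2=1+1/k$ makes $K(r)r^k=\lambda_k$. Our main estimate, proved in Section~\ref{sec:size}, shows how close this comes to the truth. To state it, put
\[
\Theta(s):=\begin{cases}\dfrac{4s}{4+s^2}, & 0<s\le2,\\[2mm] 1,& s\ge2,\end{cases}
\qquad\quad
\beta_k(\sigma):=(1-\sigma^2)\sum_{l=0}^{k-1}\frac{k+1}{k+1-l}\Big(1+\frac1k\Big)^{l}\sigma^{2l}.
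\]

\begin{theorem}\label{thm:main}
The limit $\psi_k(\sigma)$ in Theorem~\ref{thm:limit} has the following properties.
\begin{enumerate}
\item[\textup{(i)}] For all $k\ge1$ and $\sigma\in(0,1)$,
\[
\frac{\lambda_k\sigma^k}{\sqrt{\beta_k(\sigma)+\lambda_k^2\sigma^{2k}}}\le\psi_k(\sigma)\le\lambda_k\sigma^k .
\]
\item[\textup{(ii)}] There is an absolute constant $C_0$ such that, for all $k\ge2$ and $\sigma\in(0,1)$,
\[
1-\frac{C_0}{\log k}\le\frac{\psi_k(\sigma)}{\Theta(\lambda_k\sigma^k)}\le1+\frac2{\lambda_k}.
\]
\item[\textup{(iii)}] For fixed $\sigma\in(0,1)$, as $k\to\infty$,
\[
\psi_k(\sigma)=\big(1+O(1/k)\big)\sqrt{\ee k}\,\sigma^k ,
\]
with an implied constant depending on $\sigma$.
\end{enumerate}
\end{theorem}

The upper bound in (i) is the one that follows from the known limit $\|\vec G_N^k\|\to\lambda_k$ \cite[Corollary 3]{HT}. By (iii), it is asymptotically attained by suitable right hand sides, and \eqref{eq:old} is too large by a factor asymptotic to $\ee k/2$. Compared with \eqref{eq:indep}, the worst right hand side increases the residual by a factor asymptotic to $\sqrt{\ee k/(1-\sigma^2)}$.

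Part (ii) also describes the initial stagnation when $\sigma$ is near one. Fix $\theta>0$, let $\sigma\uparrow1$, and take
\[
k=\Big\lfloor\frac{\theta}{2(1-\sigma)}\log\frac1{1-\sigma}\Big\rfloor .
\]
Then $\lambda_k\sigma^k$ tends to infinity if $\theta\le1$ and to zero if $\theta>1$. Thus $\psi_k(\sigma)$ tends to $1$ in the first case and to $0$ in the second, and $\Theta$ gives the shape of the transition. No such plateau occurs in \eqref{eq:indep}, which is at most $(k+1)^{-1/2}$.

In all of these statements about $\psi_k$, the limit $N\to\infty$ is taken first. We do not obtain rates in $N$, nor a closed form for $\psi_k$ when $k\ge2$.

\section{Limiting behavior of GMRES with dependent right hand sides}
\label{sec:limit}

Put $w:=1/\sigma$ and $\vec Z_N:=-\vec G_N$. By rotation invariance, Proposition~\ref{prop:strong} holds for $\vec Z_N$ as well. If $q(z)=p(1-\sigma z)$, then $p(\vec A_N)=q(\vec Z_N)$ and $p(0)=q(w)$. The candidate for the limit is therefore
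\begin{equation}\label{eq:psi}
\psi_*:=\min\{\|q(\vec c)\|:\deg q\le k,\ q(w)=1\}.
\end{equation}
The minimum exists because $q\mapsto\|q(\vec c)\|$ is a norm, by \eqref{eq:disk}. We show first that $\Psi_k$ and $\Phi_k$ converge to $\psi_*$, and then that $\psi_*=\psi_k(\sigma)$.

\subsection{Worst-case and ideal GMRES}

Applying Proposition~\ref{prop:strong} to a minimizer in \eqref{eq:psi} gives $\limsup\Phi_k(\vec A_N)\le\psi_*$. Since $\Psi_k\le\Phi_k$, it is enough to prove that $\liminf\Psi_k(\vec A_N)\ge\psi_*$. The gap between worst-case and ideal GMRES is tied to a failure of convexity (cf.\ \cite{FJKM}), and here the trace restores convexity in the limit.

For $h\in\mathcal A$ with $\tau(h^*h)=1$, let
\[
\Gamma(h):=\big[\tau\big(h^*(\vec c^i)^*\vec c^jh\big)\big]_{i,j=0}^k ,
\]
and let $\mathcal K$ be the closure of this bounded set of matrices. Because $\tau$ is a trace, $\Gamma(h)$ is a linear function of $hh^*$, which ranges over all positive elements of $\mathcal A$ of trace one. Thus $\mathcal K$ is compact and convex. It contains $\Gamma(\vec I)=\vec I$. Moreover $\vec a^*\Gamma(h)\vec a=\|q(\vec c)h\bdel_\emptyset\|^2$, so the density of $\mathcal A\bdel_\emptyset$ gives
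\[
\max_{\Gamma\in\mathcal K}\vec a^*\Gamma\vec a=\|q(\vec c)\|^2 .
\]
The expression $\vec a^*\Gamma\vec a$ is linear in $\Gamma$ and convex in $\vec a$. We may therefore apply the minimax theorem \cite{Sion} to $\mathcal K$ and the affine set $\{q(w)=1\}$. After rescaling $q$, it yields $\Gamma_*\in\mathcal K$ with
\[
\vec a^*\Gamma_*\vec a\ge\psi_*^2|q(w)|^2\qquad\text{whenever }\deg q\le k.
\]

Fix $\epsilon\in(0,1)$. The matrix $\Gamma_\epsilon:=(1-\epsilon)\Gamma_*+\epsilon\vec I$ lies in $\mathcal K$, and every Hermitian $\Gamma$ with $\|\Gamma-\Gamma_\epsilon\|\le\epsilon$ satisfies
\begin{equation}\label{eq:gram}
\vec a^*\Gamma\vec a\ge(1-\epsilon)\psi_*^2|q(w)|^2\qquad\text{whenever }\deg q\le k.
\end{equation}
Choose a polynomial $h$ in $\vec c,\vec c^*$ with $\tau(h^*h)=1$ and $\|\Gamma(h)-\Gamma_\epsilon\|<\epsilon/2$. Let $\vec H_N$ be the same polynomial in $\vec Z_N,\vec Z_N^*$. By Proposition~\ref{prop:strong}, the matrices
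\[
\vec B_N^{ij}:=\vec H_N^*(\vec Z_N^i)^*\vec Z_N^j\vec H_N,\qquad 0\le i,j\le k,
\]
are bounded uniformly in $N$, and $\frac1N\tr\vec B_N^{ij}\to\Gamma(h)_{ij}$.

If the entries of $\vec g\in\mathbb C^N$ are independent and uniform on the circle of radius $N^{-1/2}$, then for any fixed matrix $\vec B$,
\[
\mathbb E\,\big|\vec g^*\vec B\vec g-\tfrac1N\tr\vec B\big|^2=\frac1{N^2}\sum_{m\ne m'}|B_{mm'}|^2\le\frac{\|\vec B\|^2}{N}.
\]
Summing over the $(k+1)^2$ matrices $\vec B_N^{ij}$, we see that there are vectors $\vec g_N$ with $\vec g_N^*\vec B_N^{ij}\vec g_N\to\Gamma(h)_{ij}$ for all $i,j$. Take $\vec b_N:=\vec H_N\vec g_N$. The Gram matrix of $\vec b_N,\vec Z_N\vec b_N,\dots,\vec Z_N^k\vec b_N$ converges to $\Gamma(h)$. Hence $\|\vec b_N\|\to1$, and for large $N$, \eqref{eq:gram} gives
\[
\|q(\vec Z_N)\vec b_N\|^2\ge(1-\epsilon)\psi_*^2\qquad\text{for all $q$ with $\deg q\le k$ and $q(w)=1$}.
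\]
As $\epsilon$ was arbitrary, both $\Psi_k(\vec A_N)$ and $\Phi_k(\vec A_N)$ converge to $\psi_*$.

\subsection{The semidefinite program}

Variational formulas for norms of free operators go back to Lehner \cite{Leh}; see \cite{Kun} for their semidefinite forms. For polynomials in $\vec c$ alone, Lemma~\ref{lem:test} allows a direct derivation.

Let $\mathcal M\subset\mathbb R^{k+1}$ consist of the vectors $\vec m$ with $m_n=2\sum_{i+j=n}\vec u_i\cdot\vec v_j$, where the $\vec u_i,\vec v_j$ satisfy \eqref{eq:constraints}. Only the Gram matrix of these vectors matters, so they may be taken in $\mathbb R^d$ with $d=2k+2$, or in any real Hilbert space. The diagonal entries in \eqref{eq:constraints} show that all of them have norm at most one. Thus $\mathcal M$ is compact and convex.

\begin{lemma}\label{lem:dual}
Let $\deg q\le k$. Then $|\sum_n a_nm_n|\le\|q(\vec c)\|$ for all $\vec m\in\mathcal M$. If the coefficients of $q$ are real, then $\max_{\vec m\in\mathcal M}\sum_na_nm_n=\|q(\vec c)\|$.
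\end{lemma}

\begin{proof}
Given vectors satisfying \eqref{eq:constraints}, define $\vec R\vec u_j:=(\vec u_{j+1},\vec v_{j+1})$ for $0\le j<k$, and let $\vec R$ vanish on the orthogonal complement of these $\vec u_j$. By \eqref{eq:constraints} this is a well-defined contraction, which we extend by complex linearity to $\vec R:\mathbb C^d\to\mathbb C^d\oplus\mathbb C^d$. On $\mathbb C^d\oplus\mathbb C^d$, let $\vec S$ exchange the two summands, and put
\[
\vec E(\vec g,\vec g'):=\vec R\vec g,\qquad \vec F:=\vec S\vec E\vec S .
\]
This is a test pair. For $\vec x=(\vec u_0,\vec v_0)$ and $\vec y=\vec S\vec x$ we have $\vec E^j\vec x=(\vec u_j,\vec v_j)$ and $\vec F^i\vec y=(\vec v_i,\vec u_i)$ for $i,j\le k$. Hence $\langle q[\vec E,\vec F]\vec x,\vec y\rangle=\sum_na_nm_n$, and Lemma~\ref{lem:test} gives the first claim.

For the second, take unit vectors $\vec x,\vec y\in\mathcal F$, and put $\vec x_j:=(\vec L_2^*)^j\vec x$ and $\vec y_j:=(\vec L_1^*)^j\vec y$. In $\mathcal F\oplus\mathcal F$, with the real inner product $\Re\langle\cdot,\cdot\rangle$, define
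\[
\vec u_j:=\tfrac1{\sqrt2}(\vec P\vec x_j,\vec Q\vec y_j),\qquad
\vec v_j:=\tfrac1{\sqrt2}(\vec P\vec y_j,\vec Q\vec x_j).
\]
Then $\|\vec u_0\|^2+\|\vec v_0\|^2=1$. For real $\gamma_0,\dots,\gamma_{k-1}$, write $\tilde{\vec x}=\sum\gamma_j\vec x_j$ and $\tilde{\vec y}=\sum\gamma_j\vec y_j$. By \eqref{eq:PQ},
\begin{align*}
\Big\|\sum\gamma_j\vec u_{j+1}\Big\|^2+\Big\|\sum\gamma_j\vec v_{j+1}\Big\|^2
&=\tfrac12\big(\|\vec L_2^*\tilde{\vec x}\|^2+\|\vec L_1^*\tilde{\vec y}\|^2\big)\\
&\le\tfrac12\big(\|\vec P\tilde{\vec x}\|^2+\|\vec Q\tilde{\vec y}\|^2\big)
=\Big\|\sum\gamma_j\vec u_j\Big\|^2 .
\end{align*}
So \eqref{eq:constraints} holds. By \eqref{eq:powers}, $m_n=\Re\sum_{i+j=n}\langle\vec x_j,\vec y_i\rangle=\Re\langle\vec c^n\vec x,\vec y\rangle$. For real $q$ this gives $\sum_na_nm_n=\Re\langle q(\vec c)\vec x,\vec y\rangle$, whose supremum over $\vec x,\vec y$ is $\|q(\vec c)\|$.
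\end{proof}

If $(\psi w^n)_{n=0}^k\in\mathcal M$, the lemma gives $\psi|q(w)|\le\|q(\vec c)\|$ for all $q$ of degree at most $k$, so $\psi\le\psi_*$. If $(\psi_*w^n)_{n=0}^k$ were not in $\mathcal M$, a separating hyperplane would give a real $q$ of degree at most $k$ with $\psi_*q(w)>\|q(\vec c)\|$, contrary to \eqref{eq:psi}. Therefore $\psi_k(\sigma)=\psi_*$.

Two consequences of \eqref{eq:psi} will be needed:
\begin{equation}\label{eq:mono}
\psi_k(\sigma)\le\psi_k(\sigma')\le1\qquad\text{for }0<\sigma\le\sigma'<1.
\end{equation}
The second inequality comes from $q=1$. For the first, suppose $q(1/\sigma')=1$. By the maximum principle, $|q(\zeta)|\ge1$ for some $\zeta$ with $|\zeta|=w$. The polynomial $\tilde q(z)=q(\zeta z/w)/q(\zeta)$ equals one at $w$, and $\|\tilde q(\vec c)\|\le\|q(\vec c)\|$ by rotation invariance.

Finally, let $k=1$ and $\sigma^2\le\frac12$, and write $\theta=\|\vec u_0\|^2$. With the Cauchy--Schwarz inequality, the two equations in \eqref{eq:moments} give
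\[
\psi\le2\sqrt{\theta(1-\theta)}\qquad\text{and}\qquad\psi\le2\sigma\sqrt\theta .
\]
Using the first when $\theta\ge1-\sigma^2$ and the second otherwise, we get $\psi\le2\sigma\sqrt{1-\sigma^2}$. Equality holds for the scalars $u_0=\sqrt{1-\sigma^2}$, $v_0=\sigma$, $u_1=u_0v_0$, $v_1=u_0^2$. For $\sigma^2>\frac12$, \eqref{eq:mono} now gives $\psi_1(\sigma)=1$. This completes the proof of Theorem~\ref{thm:limit}.

\section{Spectral disks of Ginibre matrices and the Crouzeix ratio}
\label{sec:disks}

We first compute $C(\D(0,r),\vec c)$ and then return to matrices. The upper bound follows the classical plan of passing to an equivalent Hilbert norm and applying von Neumann's inequality, as for instance in \cite{OA}. For $\vec c$ the optimal norm can be written down.

\begin{proposition}\label{prop:circular}
For every $r>1$, we have $C(\D(0,r),\vec c)=K(r)$.
\end{proposition}

\begin{proof}
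For $r\ge2$ this follows from $\|\vec c\|\le2$, von Neumann's inequality, and the constant polynomial. Let $1<r\le2$, write $K=K(r)$, and define a Hilbert norm on $\mathcal F$ by
\[
\|\vec x\|_K^2:=\|\vec Q\vec x\|^2+K^2\|\vec P\vec x\|^2 .
\]
We claim that $\|\vec c\vec x\|_K\le r\|\vec x\|_K$. Suppose $\|\vec x\|=1$, and put $b:=\|\vec P\vec x\|=\|\vec L_2^*\vec x\|$ and $a:=\|\vec Q\vec L_2^*\vec x\|$, so that $0\le a\le b\le1$. By \eqref{eq:PQ}, $\vec Q\vec c\vec x=\vec L_1\vec x+\vec Q\vec L_2^*\vec x$ and $\vec P\vec c\vec x=\vec P\vec L_2^*\vec x$. Hence
\begin{equation}\label{eq:renorm}
\|\vec c\vec x\|_K^2\le(1+a)^2+K^2(b^2-a^2),
\qquad
\|\vec x\|_K^2=1+(K^2-1)b^2 .
\end{equation}
If $r\le\sqrt2$, then $r^{-2}+K^{-2}=1$, so $(1+a)^2\le r^2+K^2a^2$ by the Cauchy--Schwarz inequality. Since $K^2=r^2(K^2-1)$,
\[
\|\vec c\vec x\|_K^2\le r^2+K^2b^2=r^2\|\vec x\|_K^2 .
\]
If $\sqrt2\le r\le2$, then $K^2\le2$, so the bound in \eqref{eq:renorm} is nondecreasing in $a\in[0,b]$. Therefore
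\[
\|\vec c\vec x\|_K^2\le(1+b)^2\le2+2b^2\le r^2+(4-r^2)b^2=r^2\|\vec x\|_K^2 .
\]
This proves the claim. Von Neumann's inequality in the new norm now gives
\[
\|q(\vec c)\vec x\|\le\|q(\vec c)\vec x\|_K\le\|q\|_{\D(0,r)}\|\vec x\|_K\le K\|q\|_{\D(0,r)}\|\vec x\|.
\]

For the lower bound, let $0\le\alpha<1$ and $\gamma=\sqrt{1-\alpha^2}$, and take
\[
\vec E=\begin{bmatrix}0&\gamma\\0&\alpha\end{bmatrix},\quad
\vec F=\begin{bmatrix}\alpha&0\\\gamma&0\end{bmatrix},\quad
\vec x=\begin{bmatrix}0\\1\end{bmatrix},\quad
\vec y=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Then $\vec E^*\vec E+\vec F^*\vec F=\vec I$. The inner product $\langle\vec E^j\vec x,\vec F^i\vec y\rangle$ equals $2\gamma\alpha^{i+j-1}$ if $i,j\ge1$, half of that if exactly one index is zero, and $0$ if both are. Summing gives $\langle q[\vec E,\vec F]\vec x,\vec y\rangle=2\gamma q'(\alpha)$, so by Lemma~\ref{lem:test},
\[
\|q(\vec c)\|\ge2\sqrt{1-\alpha^2}\,|q'(\alpha)|.
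\]
Apply this to the Taylor polynomials of $f(z)=r(z-\alpha)/(r^2-\alpha z)$. They converge uniformly on $\D(0,r)$, where $\|f\|_{\D(0,r)}=1$. We obtain
\[
C(\D(0,r),\vec c)\ge\frac{2r\sqrt{1-\alpha^2}}{r^2-\alpha^2}.
\]
The right side equals $K(r)$ for $\alpha=\sqrt{2-r^2}$ when $r\le\sqrt2$, and for $\alpha=0$ when $\sqrt2\le r\le2$.
\end{proof}

The extremal function is thus a single Blaschke factor, with its zero at the origin when $r=\sqrt2$. This is the behavior seen numerically in \cite[Appendix A]{CGT}.

Proposition~\ref{prop:strong} treats one polynomial at a time, so to pass to $\vec G_N$ we need uniformity in the degree. Fix $1<\rho<r$ and choose $m$ with $m+1<\rho^m$. For all large $N$ we have $\|\vec G_N\|\le3$ and $\|\vec G_N^m\|\le\rho^m$. It follows that $\|\vec G_N^n\|\le3^m\rho^n$ for every $n$, and the same bound holds for $\vec c$.

Suppose $\|q\|_{\D(0,r)}\le1$. Cauchy's estimate gives $|a_n|\le r^{-n}$. Discarding the terms of degree above $d$ therefore changes $q(\vec G_N)$ and $q(\vec c)$ by at most $3^m\sum_{n>d}(\rho/r)^n$ in norm. The truncated polynomials lie in a compact subset of a space of dimension $d+1$. On that set the functions $q\mapsto\|q(\vec G_N)\|$ are uniformly Lipschitz and converge pointwise, so they converge uniformly. Letting $N\to\infty$ and then $d\to\infty$ gives
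\[
\sup_{\|q\|_{\D(0,r)}\le1}\big|\,\|q(\vec G_N)\|-\|q(\vec c)\|\,\big|\to0 .
\]
Together with Proposition~\ref{prop:circular}, this proves Theorem~\ref{thm:disks}.

\subsection{The numerical range}

We recall why $W(\vec G_N)$ approaches a disk, a result of \cite{CGLZ}. Once $\|\vec G_N\|\le3$, the support function of the convex set $W(\vec G_N)$ in direction $\theta$ is
\[
\big\|3\vec I+\tfrac12(\ee^{-\ii\theta}\vec G_N+\ee^{\ii\theta}\vec G_N^*)\big\|-3 .
\]
It converges to $\sqrt2$ by Proposition~\ref{prop:strong} and rotation invariance. The convergence is uniform in $\theta$ because these functions are $3$-Lipschitz. So for $0<\epsilon<\sqrt2-1$ and all large $N$,
\[
\D(0,\sqrt2-\epsilon)\subset W(\vec G_N)\subset\D(0,\sqrt2+\epsilon).
\]
By Theorem~\ref{thm:disks}, every limit point of $C(W(\vec G_N),\vec G_N)$ lies between $K(\sqrt2+\epsilon)$ and $K(\sqrt2-\epsilon)$. Letting $\epsilon\to0$ proves Theorem~\ref{thm:crouzeix}.

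\begin{remark}
The same argument applies to the pseudospectrum $\Lambda_\epsilon(\vec G_N)$, the set of $z$ where the resolvent has norm at least $1/\epsilon$. Let $\mathfrak e(r_\epsilon)=\epsilon^2$. By \cite[Theorem 3.2 and Lemma 5.1]{CGT}, for small $\delta>0$ and large $N$ this set lies in $\D(0,r_\epsilon+\delta)$ and contains the circle $|z|=r_\epsilon-\delta$. The maximum principle and Theorem~\ref{thm:disks} then give $C(\Lambda_\epsilon(\vec G_N),\vec G_N)\to K(r_\epsilon)$ almost surely. As $\epsilon\to0$ this limit is asymptotic to $(4/27)^{1/6}\epsilon^{-1/3}$, whereas the Cauchy integral bound has order $\epsilon^{-1}$.
\end{remark}

\section{The size of the limiting residual}
\label{sec:size}

In this section we prove Theorem~\ref{thm:main}, working with the description \eqref{eq:psi} of $\psi_k(\sigma)$. Write
\[
s:=\lambda_k\sigma^k,\qquad
\vec M(a):=\begin{bmatrix}a&s(1-a)\\0&a\end{bmatrix}.
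\]
The function $\Theta$ enters through the following elementary fact, which is the one-step ideal GMRES problem for a $2\times2$ Jordan block. Its proof is in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:jordan}
If $0<s\le2$, then $\min_{a\in\mathbb C}\|\vec M(a)\|=\Theta(s)$, and the minimum is attained at some $a\in[0,1]$.
\end{lemma}

\subsection{Upper bounds}

Proposition~\ref{prop:circular} with $r^2=1+1/k$ gives $\|\vec c^k\|\le\lambda_k$. Taking $q(z)=(\sigma z)^k$ proves the upper bound in (i).

By \eqref{eq:powers} and \eqref{eq:PQ}, we have $\vec c^k\vec Q=\vec L_1^k\vec Q$ and $\vec P\vec c^k=\vec P(\vec L_2^*)^k$, and $\vec P\vec c^k\vec Q=0$. With respect to $\vec Q\mathcal F\oplus\vec P\mathcal F$, the operator $\vec c^k$ is thus block upper triangular. Its diagonal blocks have norm at most $1$, and its corner has norm at most $\lambda_k$. For $q(z)=a+(1-a)(\sigma z)^k$ with $a\in[0,1]$, splitting off the diagonal blocks of $\vec c^k$ gives
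\[
\|q(\vec c)\|\le\big\|a\vec I+(1-a)\sigma^k\vec Q\vec c^k\vec P\big\|+\sigma^k\le\|\vec M(a)\|+\sigma^k .
\]
If $s\le2$, Lemma~\ref{lem:jordan} and the inequality $\Theta(s)\ge s/2$ yield
\[
\psi_k(\sigma)\le\Theta(s)+s/\lambda_k\le(1+2/\lambda_k)\Theta(s).
\]
If $s>2$, then $\psi_k(\sigma)\le1=\Theta(s)$. This is the upper bound in (ii).

\subsection{An extremal test pair}

Let $t:=k/(k+1)$ and define
\[
X_m:=\begin{cases}(1-m/k)\,t^{-m},&-1\le m\le k,\\0,&m>k,\end{cases}
\qquad
Y_m:=\begin{cases}X_{k-m},&0\le m\le k,\\1,&m>k.\end{cases}
\]
Then $X_{-1}=X_0=1$ and $X_k=0$. For $0\le m\le k$, direct calculation gives
\begin{equation}\label{eq:diff}
X_{m-1}-X_m=\frac{m\,t^{1-m}}{k^2},\qquad
Y_{m+1}-Y_m=\frac{(k-m)\,t^{1-k+m}}{k^2}.
\end{equation}
In a Hilbert space with orthonormal basis $\{\vec e_m,\vec f_m\}_{m\ge0}$, set
\[
\bxi_m:=\sqrt{X_m}\,\vec e_m+\sqrt{X_{m-1}-X_m}\,\vec f_m,\qquad
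\bet_m:=\sqrt{Y_{m+1}-Y_m}\,\vec e_m+\sqrt{Y_m}\,\vec f_m .
\]
Thus $\|\bxi_m\|^2=X_{m-1}$ and $\|\bet_m\|^2=Y_{m+1}$. Also $\bxi_m=0$ for $m>k$, and $\bet_m=\vec f_m$ for $m\ge k$. Vectors with different indices are orthogonal. The weights have been chosen so that, by \eqref{eq:diff},
\begin{equation}\label{eq:biorth}
\langle\bxi_m,\bet_m\rangle=\big((k-m)+m\big)\frac{t^{(1-k)/2}}{k^{3/2}}=\frac{\lambda_k}{k+1},\qquad0\le m\le k,
\end{equation}
independently of $m$.

Define
\[
\vec E\vec e_m:=X_m^{-1/2}\bxi_{m+1}\quad(0\le m<k),\qquad
\vec F\vec f_m:=Y_m^{-1/2}\bet_{m-1}\quad(m\ge1),
\]
and let each operator vanish on the remaining basis vectors. These are partial isometries with orthogonal initial spaces, so they form a test pair. They satisfy $\vec E\bxi_m=\bxi_{m+1}$ for $m\ge0$ and $\vec F\bet_m=\bet_{m-1}$ for $m\ge1$.

We test against the three vectors
\[
\vec y:=\sum_{m\ge k}\sigma^{m-k}\vec f_m,\qquad
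\vec x:=\sum_{l=0}^{k-1}\omega_l\bxi_l,\qquad
\vec x':=\sum_{m=0}^{k-1}\sigma^mX_m^{-1/2}\vec e_m,
\]
where $\omega_l:=\frac{k+1}{k+1-l}\sigma^l$. Both $\vec x$ and $\vec x'$ are orthogonal to $\vec y$. Put $\nu:=\|\vec y\|^2=(1-\sigma^2)^{-1}$. Since $X_{l-1}=\frac{k+1-l}{k+1}t^{-l}$, we have $\|\vec x\|^2=\nu\beta_k(\sigma)$.

\begin{lemma}\label{lem:entries}
Let $\deg q\le k$ and $\vec T:=q[\vec E,\vec F]$. Then
\begin{align*}
\langle\vec T\vec y,\vec y\rangle&=\nu\,q(\sigma),
&\langle\vec T\vec x,\vec y\rangle&=\nu s\,\big(q(w)-q(\sigma)\big),\\
\langle\vec T\vec y,\vec x'\rangle&=0,
&\langle\vec T\vec x,\vec x'\rangle&=\sum_{n+l<k}a_n\omega_l\,\sigma^{n+l}.
\end{align*}
\end{lemma}

\begin{proof}
By linearity, assume $q(z)=z^n$ with $n\le k$. We have $\vec E\vec y=0$ and $\vec F\vec x'=0$, and for $i,j\le k$,
\[
\vec E^j\vec x=\sum_{l=0}^{k-1}\omega_l\bxi_{l+j},\qquad
\vec F^i\vec y=\sum_{m\ge k-i}\sigma^{m-k+i}\bet_m .
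\]
Hence $\langle\vec T\vec y,\vec y\rangle=\langle\vec y,\vec F^n\vec y\rangle=\nu\sigma^n$ and $\langle\vec T\vec y,\vec x'\rangle=0$. Next, $\langle\vec T\vec x,\vec x'\rangle=\langle\vec E^n\vec x,\vec x'\rangle$. This has the stated value because $\langle\bxi_m,\vec x'\rangle$ equals $\sigma^m$ for $m<k$ and $0$ otherwise.

For the remaining entry, let $i+j=n$. By \eqref{eq:biorth},
\[
\langle\vec E^j\vec x,\vec F^i\vec y\rangle=\frac{\lambda_k}{k+1}\sum_{\substack{0\le l<k\\k-n\le l\le k-j}}\omega_l\,\sigma^{l+n-k}.
\]
A given $l\ge k-n$ occurs for exactly $k+1-l$ values of $j\in\{0,\dots,n\}$. Therefore
\[
\langle\vec T\vec x,\vec y\rangle=\lambda_k\sigma^{n-k}\sum_{l=k-n}^{k-1}\sigma^{2l}=\nu s\,(\sigma^{-n}-\sigma^n).\qedhere
\]
\end{proof}

\subsection{Lower bounds}

Let $\deg q\le k$ and $q(w)=1$. Lemma~\ref{lem:entries} gives $\langle\vec T(\vec x+s\vec y),\vec y\rangle=\nu s$, while $\|\vec x+s\vec y\|^2=\nu(\beta_k(\sigma)+s^2)$. By Lemma~\ref{lem:test},
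\[
\|q(\vec c)\|\ge\|\vec T\|\ge\frac{s}{\sqrt{\beta_k(\sigma)+s^2}},
\]
which completes the proof of (i).

For (ii) we use all four entries. Let $\omega(z):=\sum_{l<k}\omega_lz^l$, and let $\|\cdot\|_2$ denote the Euclidean norm of the coefficients of a polynomial. The following estimates are proved in Section~\ref{sec:deferred}.

\begin{lemma}\label{lem:sums}
Suppose $k\ge2$ and $s\le2$, and put $\kappa:=k(1-\sigma^2)$. Then $\kappa\ge\frac14\log k$. Each of $\|\vec x\|^2/\nu$, $\|\vec x'\|^2/\nu$, and $\omega(\sigma)/\nu$ equals $1+O(1/\kappa)$, and $\sigma^k\|\omega\|_2/\sqrt\nu=O(1/\kappa)$. The implied constants are absolute.
\end{lemma}

Assume for the moment that $k\ge2$ and $s\le2$. By Lemma~\ref{lem:entries}, $\langle\vec T\vec x,\vec x'\rangle$ is obtained by keeping the terms of $q\omega$ of degree below $k$ and evaluating at $\sigma$. The Cauchy--Schwarz inequality, Parseval's identity, and \eqref{eq:disk} give
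\[
\big|\langle\vec T\vec x,\vec x'\rangle-q(\sigma)\omega(\sigma)\big|
\le\|q\omega\|_2\,\sigma^k\sqrt\nu
\le\|q(\vec c)\|\,\|\omega\|_2\,\sigma^k\sqrt\nu .
\]
Also $|q(\sigma)|\le\|q(\vec c)\|$ by \eqref{eq:disk}. Lemma~\ref{lem:sums} now shows that
\[
\big|\nu^{-1}\langle\vec T\vec x,\vec x'\rangle-q(\sigma)\big|=O(1/\kappa)\,\|q(\vec c)\| .
\]
The maps $\vec U:=\nu^{-1/2}[\vec y,\vec x]$ and $\vec V:=\nu^{-1/2}[\vec y,\vec x']$, defined on $\mathbb C^2$, have orthogonal columns. By Lemma~\ref{lem:sums} their norms are at most $1+O(1/\kappa)$. By Lemma~\ref{lem:entries}, the matrix $\vec V^*\vec T\vec U$ agrees with $\vec M(q(\sigma))$ except in the lower right entry, which we have just estimated. Lemmas~\ref{lem:jordan} and~\ref{lem:test} therefore give
\[
\Theta(s)\le\|\vec M(q(\sigma))\|\le\|\vec V^*\vec T\vec U\|+O(1/\kappa)\|q(\vec c)\|\le\big(1+O(1/\kappa)\big)\|q(\vec c)\|.
\]
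Minimizing over $q$, we conclude that for an absolute constant $C_1$,
\begin{equation}\label{eq:lower}
\psi_k(\sigma)\ge\Big(1-\frac{C_1}{k(1-\sigma^2)}\Big)\Theta(s)\qquad\text{if }k\ge2\text{ and }s\le2 .
\end{equation}

Since $\kappa\ge\frac14\log k$, this is the lower bound in (ii), with $C_0=4C_1$, in the case $s\le2$. If $s>2$, choose $\sigma_*<\sigma$ with $\lambda_k\sigma_*^k=2$. Then \eqref{eq:mono} gives $\psi_k(\sigma)\ge\psi_k(\sigma_*)\ge1-C_0/\log k$, so (ii) holds in this case too.

Finally, fix $\sigma$ and let $k\to\infty$. Then $s\to0$ exponentially fast and $\Theta(s)=s(1+O(s^2))$. Part (iii) follows from \eqref{eq:lower} and the upper bound in (i). The proof of Theorem~\ref{thm:main} is complete.

\section{Deferred proofs}
\label{sec:deferred}

\subsection{Proof of the test pair inequality}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
By continuity we may assume that $\vec E^*\vec E+\vec F^*\vec F\preceq\rho\vec I$ for some $\rho<1$. Put $\vec R_1:=\vec F$ and $\vec R_2:=\vec E$. For a word $\alpha=i_1\cdots i_m$, let $\vec R_\alpha:=\vec R_{i_m}\cdots\vec R_{i_1}$, with $\vec R_\emptyset:=\vec I$. With $\vec D:=(\vec I-\vec E^*\vec E-\vec F^*\vec F)^{1/2}$, define
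\[
\vec J\vec x:=\sum_\alpha\bdel_\alpha\otimes\vec D\vec R_\alpha\vec x .
\]
The numbers $S_m:=\sum_{|\alpha|=m}\|\vec R_\alpha\vec x\|^2$ satisfy $S_m\le\rho^m\|\vec x\|^2$ and $\sum_{|\alpha|=m}\|\vec D\vec R_\alpha\vec x\|^2=S_m-S_{m+1}$. Summing over $m$ shows that $\vec J$ is an isometry. Since $\vec R_{i\alpha}=\vec R_\alpha\vec R_i$, we have $(\vec L_i^*\otimes\vec I)\vec J=\vec J\vec R_i$. Therefore
\[
\vec J^*\big(\vec L_1^i(\vec L_2^*)^j\otimes\vec I\big)\vec J=(\vec F^*)^i\vec E^j ,
\]
and \eqref{eq:powers} gives $q[\vec E,\vec F]=\vec J^*(q(\vec c)\otimes\vec I)\vec J$.
\end{proof}

\subsection{Other proofs}

\begin{proof}[Proof of Lemma~\ref{lem:jordan}]
The singular values of $\vec M(a)$ have product $|a|^2$ and difference $s|1-a|$. So $\mu:=\|\vec M(a)\|$ is the unique positive root of $\mu^2=|a|^2+\mu s|1-a|$. It follows that
\[
\mu^2\ge|a|^2+\mu s(1-|a|)\ge\mu s-\mu^2s^2/4 ,
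\]
that is, $\mu\ge4s/(4+s^2)$. When $s\le2$, the number $a=2s^2/(4+s^2)$ lies in $[0,1]$, and $\mu=4s/(4+s^2)$ solves the equation for this $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sums}]
Since $\lambda_k^2\ge2(k+1)$, the assumption $s\le2$ gives $\sigma^{2k}\le2/(k+1)$. Let $u:=\frac1k\log\frac{k+1}2$, which lies in $(0,1)$. Then
\[
\kappa\ge k(1-\ee^{-u})\ge\frac{ku}2\ge\frac14\log k ,
\]
where we used $(k+1)/2\ge\sqrt k$. We will also use $\sigma^k\le\ee^{-\kappa/2}$.

The quantities $\|\vec x\|^2/\nu$, $\|\vec x'\|^2/\nu$, and $\omega(\sigma)/\nu$ all have the form $(1-\sigma^2)\sum_{l<k}g_l\sigma^{2l}$, with $g_l$ respectively equal to
\[
\frac{k+1}{k+1-l}\,t^{-l},\qquad\frac{k}{k-l}\,t^{l},\qquad\frac{k+1}{k+1-l}.
\]
In each case $g_l=1+O(l/k)$ for $l\le k/2$, and $0\le g_l\le\ee(k+1)/(k-l)$ for all $l<k$. As $(1-\sigma^2)\sum_{l\ge0}l\sigma^{2l}\le k/\kappa$, the terms with $l\le k/2$ contribute
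\[
1+O(\sigma^k)+O(1/\kappa)=1+O(1/\kappa).
\]
The other terms contribute at most
\[
(1-\sigma^2)\,\sigma^k\,\ee(k+1)\sum_{j=1}^k\frac1j=O(\kappa\sigma^k\log k)=O(\kappa^2\ee^{-\kappa/2})=O(1/\kappa).
\]

Splitting $\|\omega\|_2^2/\nu$ in the same way gives
\[
\frac{\|\omega\|_2^2}{\nu}\le4+(1-\sigma^2)\,\sigma^k(k+1)^2\sum_{j\ge1}\frac1{j^2}=4+O(\kappa k\sigma^k).
\]
Multiply by $\sigma^{2k}$ and use $k\sigma^{2k}\le2$. The result is $O(\ee^{-\kappa}+\kappa\ee^{-\kappa/2})=O(\kappa^{-2})$, as required.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CGT}
T.~Chen, A.~Greenbaum, and T.~Trogdon,
\emph{GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices},
arXiv:2303.02042, 2023.

\bibitem{CGLZ}
B.~Collins, P.~Gawron, A.~E. Litvak, and K.~\.Zyczkowski,
\emph{Numerical range for random matrices},
J. Math. Anal. Appl., 418 (2014), pp.~516--533.

\bibitem{Cr}
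M.~Crouzeix,
\emph{Bounds for analytical functions of matrices},
Integral Equations Operator Theory, 48 (2004), pp.~461--477.

\bibitem{FJKM}
V.~Faber, W.~Joubert, E.~Knill, and T.~Manteuffel,
\emph{Minimal residual method stronger than polynomial preconditioning},
SIAM J. Matrix Anal. Appl., 17 (1996), pp.~707--729.

\bibitem{FLT}
V.~Faber, J.~Liesen, and P.~Tich\'y,
\emph{Properties of worst-case GMRES},
SIAM J. Matrix Anal. Appl., 34 (2013), pp.~1500--1519.

\bibitem{GT}
A.~Greenbaum and L.~N. Trefethen,
\emph{GMRES/CR and Arnoldi/Lanczos as matrix approximation problems},
SIAM J. Sci. Comput., 15 (1994), pp.~359--368.

\bibitem{HKS}
U.~Haagerup, T.~Kemp, and R.~Speicher,
\emph{Resolvents of $\mathcal R$-diagonal operators},
Trans. Amer. Math. Soc., 362 (2010), pp.~6029--6064.

\bibitem{HT}
U.~Haagerup and S.~Thorbj{\o}rnsen,
\emph{A new application of random matrices: $\operatorname{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group},
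Ann. of Math., 162 (2005), pp.~711--775.

\bibitem{Jin}
S.~Jin,
\emph{The numerical range is a 2-spectral set},
Preprints 202607.1919, 2026.

\bibitem{KS}
T.~Kemp and R.~Speicher,
\emph{Strong Haagerup inequalities for free $\mathcal R$-diagonal elements},
J. Funct. Anal., 251 (2007), pp.~141--173.

\bibitem{Kun}
D.~Kunisky,
\emph{Lehner's operator norm formulas, semidefinite programming, and spiked matrix models},
arXiv:2606.14687, 2026.

\bibitem{Lar}
F.~Larsen,
\emph{Powers of $R$-diagonal elements},
J. Operator Theory, 47 (2002), pp.~197--212.

\bibitem{Leh}
F.~Lehner,
\emph{Computing norms of free operators with matrix coefficients},
Amer. J. Math., 121 (1999), pp.~453--486.

\bibitem{LS}
E.~Lorist and F.~Schwenninger,
\emph{A solution to Crouzeix's conjecture},
arXiv:2608.03841, 2026.

\bibitem{OA}
K.~Okubo and T.~Ando,
\emph{Constants related to operators of class $C_\rho$},
Manuscripta Math., 16 (1975), pp.~385--394.

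\bibitem{Pop}
G.~Popescu,
\emph{Poisson transforms on some $C^*$-algebras generated by isometries},
J. Funct. Anal., 161 (1999), pp.~27--61.

\bibitem{SS}
Y.~Saad and M.~H. Schultz,
\emph{GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems},
SIAM J. Sci. Statist. Comput., 7 (1986), pp.~856--869.

\bibitem{Sion}
M.~Sion,
\emph{On general minimax theorems},
Pacific J. Math., 8 (1958), pp.~171--176.

\bibitem{Toh}
K.-C. Toh,
\emph{GMRES vs.\ ideal GMRES},
SIAM J. Matrix Anal. Appl., 18 (1997), pp.~30--36.

\bibitem{VDN}
D.~V. Voiculescu, K.~J. Dykema, and A.~Nica,
\emph{Free Random Variables},
CRM Monograph Series 1, American Mathematical Society, Providence, RI, 1992.

\end{thebibliography}

\end{document}
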